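# A Simpler Stability Analysis of AdamW: One Sign Change and One Triangle

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Chen and Liu recently identified the fixed points of AdamW with the stationary points of an implicit objective, determined when they are stable in one dimension, and proved that a modified optimizer, AdamMe, converges in continuous time. We give short, self-contained proofs of all three results. The stability criterion says that the characteristic polynomial changes sign between the trace of the Jacobian and zero, and its two conditions can be read off by substitution. The same test gives their sufficient condition in higher dimensions. The implicit objective and the convergence theorem both follow from the shape of one piecewise linear function: its zero gives the objective, and comparing the area under it with a triangle gives the decrease of the energy. The convergence proof needs no invariance principle, no boundedness hypothesis and no Lipschitz condition on the gradient.

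## 1 Introduction

AdamW [10] adds decoupled weight decay to Adam [8]. The decay changes both where the optimizer can stop and whether it stops there. Su, Chen and Liu [12] describe these effects through three main results:

- the fixed points of AdamW are the stationary points of an implicit objective $F$ (their Theorem 3.1);
- a local minimum of $F$ can be unstable, with an exact criterion in one dimension (their Proposition 4.3);
- rescaling the decay keeps the fixed points and restores convergence (their Theorem 4.8).

**Our contributions.** We reprove all three at full strength, along with the multi-dimensional condition of [12, Proposition 5.2]. No lemma of [12] is assumed. The proofs rest on two elementary observations, Lemmas 3.1 and 4.1.

**Stability from one sign change.** The proof in [12] expands the characteristic polynomial, establishes the Routh–Hurwitz inequalities by separating real and imaginary parts, and rearranges them. We leave the polynomial unexpanded and evaluate it at two points. The two values are the two stability conditions, already in their final form (Proposition 4.2). In higher dimensions, the same test replaces a matrix Lyapunov function and the four lemmas built around it (Proposition 5.1).

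**Convergence from one triangle.** The convergence proof in [12] differentiates a closed-form energy, checks two inequalities in three sign configurations, and splits into two further cases. It then proves an invariance lemma and appeals to LaSalle's principle. We view the same energy as an area under a convex graph. One chain of inequalities, with no cases, then gives

$$
\dot V\le-\tfrac e2\|\dot x\|^2 .
$$

Invariance and boundedness follow because $V$ contains a barrier. Convergence follows because the moments are averages of past gradients (Theorem 4.5).

## 2 Background

Let $f:\mathbb R^d\to\mathbb R$ be $C^1$ and let $a,b,e,\lambda>0$. The small-step limit of AdamW studied in [12] is

$$
\dot x=-\frac{m}{\sqrt v+e}-\lambda x,\qquad
\dot m=a\bigl(\nabla f(x)-m\bigr),\qquad
\dot v=b\bigl(\nabla f(x)^2-v\bigr),
\tag{1}
$$

on the set $v\ge0$. For step size $\eta$, the rates correspond to momentum parameters $\beta_1=1-a\eta$ and $\beta_2=1-b\eta$.

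**Stability.** An equilibrium is *Hurwitz stable* if all eigenvalues of its Jacobian have negative real part. For a $C^1$ vector field, an eigenvalue with positive real part makes the equilibrium unstable [7].

**Convergence.** We use two textbook facts [5, 7]. A solution of an ODE with continuous right-hand side on an open set can be continued as long as it stays in a compact subset. A bounded continuous curve approaches its set of limit points as $t\to\infty$, and that set is connected.

**Notation.** Operations on vectors are coordinatewise, $z=(x,m,v)$, and $\|\cdot\|$ is the Euclidean norm. The letter $e$ always denotes the constant in (1); the exponential is written $\exp$.

## 3 Fixed-Point Objective of AdamW

At an equilibrium of (1) we have $m=\nabla f(x)$ and $\sqrt v=|m|$. The remaining condition is

$$
\frac{\nabla f(x)}{|\nabla f(x)|+e}+\lambda x=0 .
\tag{2}
$$

Clearing the denominator turns (2) into $\psi(x_i,\partial_if(x))=0$ for all $i$, where for scalars $x,u$ we set

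$$
\psi(x,u)=u+\lambda x\,(|u|+e).
$$

For $|\lambda x|<1$, we also set

$$
r(x)=-\frac{\lambda e x}{1-|\lambda x|}.
$$

**Lemma 3.1 (A broken line).** *If $|\lambda x|\ge1$, then $\psi(x,\cdot)$ has no zero. If $|\lambda x|<1$ and $r=r(x)$, then $\psi(x,u)$ has the sign of $u-r$, it satisfies $|\psi(x,u)|\le2|u-r|$, and $|\psi(x,\cdot)|$ is convex.*

*Proof.* A zero $u$ satisfies $|\lambda x|=|u|/(|u|+e)<1$, which proves the first claim.

Let $|\lambda x|<1$. The graph of $\psi(x,\cdot)$ consists of two half-lines joined at $u=0$. Its slope is $1-|\lambda x|$ on the side opposite to $x$ and $1+|\lambda x|$ on the other side. Since $xr\le0$, the point $r$ lies on the flatter half-line, and

$$
\psi(x,r)=(1-|\lambda x|)r+\lambda ex=0.
$$

Both slopes lie in $(0,2)$, which gives the sign and the bound. The graph of $|\psi(x,\cdot)|$ can only get steeper as $u$ moves away from $r$, so it is convex. ∎

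Let $\phi(y)=-|y|-\log(1-|y|)$ for $|y|<1$, and $\phi(y)=+\infty$ otherwise. This function is nonnegative and tends to $+\infty$ as $|y|\to1$. The implicit objective is

$$
F(x)=f(x)+\frac e\lambda\sum_{i=1}^d\phi(\lambda x_i).
$$

**Theorem 3.2 ([12, Theorem 3.1]).** *A point $x\in\mathbb R^d$ satisfies (2) if and only if it is a stationary point of the problem of minimizing $F$ subject to $\|x\|_\infty\le1/\lambda$. All such points satisfy $\|x\|_\infty<1/\lambda$.*

*Proof.* Since $F=+\infty$ on the boundary of the cube, the stationary points are the zeros of $\nabla F$ in its interior. There $\phi'(y)=y/(1-|y|)$, so

$$
\partial_iF(x)=\partial_if(x)-r(x_i).
\tag{3}
$$

By Lemma 3.1, $\psi(x_i,\partial_if(x))=0$ holds exactly when $|\lambda x_i|<1$ and the right side of (3) vanishes. ∎

## 4 Stability Conditions and Convergence

For the linearization we take $f\in C^2$. We also allow $\lambda=0$, in which case $F=f$. At an equilibrium $z_*$ of (1), put

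$$
H=\nabla^2f(x_*),\qquad D_*=|m_*|+e,\qquad U=\operatorname{Diag}(1/D_*),\qquad q=|\lambda x_*|.
$$

Equation (2) gives $q=|m_*|/D_*$, that is, $1-q=e/D_*$. The Jacobian of (1) is

$$
J=\begin{pmatrix}
-\lambda\,\mathrm{Id}&-U&\tfrac12\operatorname{Diag}(\operatorname{sign}m_*)\,U^2\\
aH&-a\,\mathrm{Id}&0\\
2b\operatorname{Diag}(m_*)H&0&-b\,\mathrm{Id}
\end{pmatrix}.
$$

In a coordinate with $m_*=v_*=0$, this is the derivative relative to $v\ge0$, with $\operatorname{sign}0=0$. Indeed, $m/(\sqrt v+e)=m/e+O(|m|\sqrt v)$. Where $v_*>0$, the variable $h=\sqrt v$ used in [12] gives the same spectrum.

Taking the Schur complement of the lower right blocks yields $\det(s\,\mathrm{Id}-J)=\det P(s)$, where

$$
P(s)=(s+\lambda)(s+a)(s+b)\,\mathrm{Id}+\bigl[a(s+b)\,\mathrm{Id}-b(s+a)\operatorname{Diag}(q)\bigr]UH .
\tag{4}
$$

The coefficient of $s^2$ is $\tau\,\mathrm{Id}$, with $\tau=a+b+\lambda$.

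### 4.1 Local Stability of AdamW in 1D

We use the Routh–Hurwitz test for cubics in the following form.

**Lemma 4.1 (A sign change).** *Let $p(s)=s^3+\tau s^2+\cdots$ be a real cubic with $\tau>0$. All its roots have negative real part if and only if $p(-\tau)<0<p(0)$.*

*Proof.* The roots sum to $-\tau$. If all have negative real part, then every real root lies in $(-\tau,0)$. Outside this interval $p$ therefore has the sign of $s^3$.

Conversely, the sign change gives a root $s_0\in(-\tau,0)$. The other two roots have sum $-\tau-s_0<0$ and product $-p(0)/s_0>0$. They are real or conjugate, so both have negative real part. ∎

**Proposition 4.2 ([12, Proposition 4.3]).** *Let $d=1$ and $\lambda\ge0$. An equilibrium of (1) is Hurwitz stable if and only if $F''(x_*)>0$ and*

$$
\bigl[a(a+\lambda)-b(b+\lambda)|\lambda x_*|\bigr]f''(x_*)>-\frac{eC}{1-|\lambda x_*|},
\qquad C=(a+b)(a+\lambda)(b+\lambda).
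\tag{5}
$$

*Proof.* Differentiating (3) gives $F''(x_*)=H+\lambda e/(1-q)^2$. Substituting $s=0$ and $s=-\tau$ in (4) gives

$$
\begin{aligned}
P(0)&=ab\Bigl[\lambda+(1-q)\frac{H}{D_*}\Bigr]=\frac{abe}{D_*^2}\,F''(x_*),\\
-P(-\tau)&=C+\bigl[a(a+\lambda)-b(b+\lambda)q\bigr]\frac{H}{D_*}.
\end{aligned}
$$

Since $D_*=e/(1-q)$, Lemma 4.1 is exactly the stated criterion. ∎

**Remark 4.3 (Other forms of the condition).** In [12], the constant $C$ is written as $\tau(ab+a\lambda+b\lambda)-ab\lambda$. Condition (5) also appears there as positivity of

$$
\tau\Bigl[ab+a\lambda+\frac{(a-b)H}{D_*}\Bigr]+\frac{b(b+\lambda)e\,F''(x_*)}{D_*^2}.
$$

Substituting $eF''(x_*)/D_*^2=\lambda+(1-q)H/D_*$ shows that this expression equals $-P(-\tau)$.

### 4.2 Examples of Instability

If $P(-\tau)>0$, then $P$ has a real root below $-\tau$. The other two roots have positive sum, so one of them has positive real part. This settles both examples of [12].

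**Example 4.4.** In each case below, $\lambda=1$, $C=242$ and $v_*>0$.

1. Let $f(x)=(x-\frac12)^2$ and $(a,b,e)=(1,10,10^{-2})$. Then $x_*\in(0.49,0.5)$, $F''(x_*)>0$ and $H/D_*>100$. Hence $P(-\tau)>51\cdot100-242>0$.
2. Let $f'(0.99)=-0.099$ and $f''(0.99)=-1.2$, as for the quartic in [12], and let $(a,b,e)=(10,1,10^{-3})$. Then $x_*=0.99$ satisfies (2), $F''(x_*)=8.8$ and $H/D_*=-12$. Hence $P(-\tau)=108.02\cdot12-242>0$.

Thus a strict local minimum of $F$ can be unstable both for $a<b$ and for $a>b$.

### 4.3 The Convergent Modification

AdamMe [12] multiplies the decay term in (1) by $(|m|+e)/(\sqrt v+e)$. In our notation it reads

$$
\dot x=-\frac{\psi(x,m)}{\sqrt v+e},\qquad
\dot m=a\bigl(\nabla f(x)-m\bigr),\qquad
\dot v=b\bigl(\nabla f(x)^2-v\bigr).
\tag{6}
$$

Its equilibria are given by $m=\nabla f(x)$, $v=m^2$ and $\psi(x,m)=0$, so they are those of AdamW. On the open set $\Omega=\{z:\ |\lambda x_i|<1,\ v_i>0\text{ for all }i\}$, define

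$$
V(z)=F(x)+\frac1a\sum_{i=1}^d\frac{I(x_i,m_i)}{\sqrt{v_i}+e},
\qquad
I(x,m)=\int_{r(x)}^m\psi(x,u)\,du .
$$

This is the Lyapunov function of [12], where the integral is written out as

$$
\tfrac12(m^2-r^2)+\lambda x\Bigl[\tfrac12\bigl(m|m|-r|r|\bigr)+e(m-r)\Bigr].
$$

We never need this closed form.

**Theorem 4.5 (Convergence of AdamMe; cf. [12, Theorem 4.8]).** *Let $f$ be $C^1$, let $a,b,\lambda,e>0$, and suppose $b\le4a$. Every maximal solution of (6) starting in $\Omega$ exists for all $t\ge0$, remains in $\Omega$, and is bounded. Along it,*

$$
\dot V\le-\tfrac e2\|\dot x\|^2 .
\tag{7}
$$

*The solution approaches the set of equilibria. If its limiting equilibria are isolated, it converges to one of them.*

The complete proof is in Appendix A. The statement in [12] assumes in addition that $\nabla f$ is locally Lipschitz and that the trajectory is bounded. The Lipschitz condition would make solutions unique, but we do not use uniqueness.

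## 5 Multi-Dimensional Stability of AdamW

Write (4) as $P(s)=s^3\,\mathrm{Id}+\tau s^2\,\mathrm{Id}+sA_1+A_0$. Since $\operatorname{Diag}(q)=\mathrm{Id}-eU$,

$$
A_1=(ab+a\lambda+b\lambda)\,\mathrm{Id}+(a-b)UH+beU^2H,\qquad
A_0=ab\,(\lambda\,\mathrm{Id}+eU^2H).
$$

These are the coefficients of the linearized equation $\dddot x+\tau\ddot x+A_1\dot x+A_0x=0$ in [12]. Its characteristic roots are the zeros of $\det P$.

**Proposition 5.1 ([12, Proposition 5.2]).** *Suppose that, for some real matrix $Q$, the matrices $Q$, $QA_0$ and $Q(\tau A_1-A_0)$ are symmetric positive definite. Then $z_*$ is Hurwitz stable, and the linearized equation is asymptotically stable.*

*Proof.* Let $P(s_0)\xi=0$, where $\xi\in\mathbb C^d$ is normalized by $\xi^*Q\xi=1$. Then $s_0$ is a root of $p(s)=\xi^*QP(s)\xi=s^3+\tau s^2+\cdots$. This cubic is real because $QA_0$ and $QA_1$ are symmetric. Moreover,

$$
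p(-\tau)=-\xi^*Q(\tau A_1-A_0)\xi<0<\xi^*QA_0\xi=p(0).
$$

Lemma 4.1 gives $\operatorname{Re}s_0<0$. ∎

## 6 Related Works

**Adam with decoupled weight decay.** The closest work is [12], which contains the results reproved here, the examples, AdamMe and the function $V$. Its discrete-time appendix also uses a factored characteristic polynomial and records the product formula for $C$. The objective $F$ is the softsign case of the Lion-$\mathcal K$ objective of Chen et al. [3], and it refines the $\ell_\infty$ constraint of Xie and Li [14]. Wang and Ning [13] study the long-time behavior of AdamW itself, under small decay and a strictly positive second-moment field. We know of no proofs of the statements above other than those in [12].

**Continuous-time optimizer analysis.** Belotto da Silva and Gazeau [2] and Barakat and Bianchi [1] introduced energies for Adam of the form $f+\sum_i m_i^2/(2aD_i)$, where $D_i$ is the adaptive denominator, together with the condition $b\le4a$. Lemma A.1 follows the pattern of their computation, with the triangle bound in place of the identity $2I=m^2$. Identifying limit points through time translates is a classical method for dissipative systems [5]. Huffman and Cohen [6] apply it to mean-field Adam.

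**Tests for stability.** Lemma 4.1 is a reformulation of the classical cubic criterion. For a $3\times3$ matrix, it amounts to the test by the signs of the trace, the determinant and the determinant of the second additive compound; see Li and Wang [9] and McCluskey and van den Driessche [11]. Reducing a matrix polynomial to scalar polynomials through quadratic forms is also standard [4, §21.13].

## 7 Conclusions

The continuous-time results of [12] reduce to two facts: the residual $\psi$ is a broken line that vanishes on its flatter piece, and a cubic is stable when it changes sign between the sum of its roots and zero. The resulting convergence proof also covers limit points with $v_i=0$. Such points lie outside $\Omega$, and the vector field is not locally Lipschitz there, so the usual form of LaSalle's principle does not apply to them directly.

**Limitations.** Our proof of Theorem 3.2 is at heart the same elementary inversion as in [12]. The substantive simplifications concern the stability conditions and the convergence theorem. We do not treat the discrete-time results in the appendices of [12], and the oscillations reported there remain numerical observations.

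## A Deferred Proofs

### A.1 Energy Dissipation for AdamMe

**Lemma A.1.** *If $b\le4a$, then (7) holds along every solution of (6) as long as it lies in $\Omega$.*

*Proof.* Fix a coordinate and drop its index. Write

$$
g=\partial_if,\qquad w=m-r(x),\qquad D=\sqrt v+e,\qquad \psi=\psi(x,m),
$$

so that $\dot x=-\psi/D$.

By Lemma 3.1, $I$ is the area under the convex function $|\psi(x,\cdot)|$ between its zero $r$ and the point $m$. This region lies below the chord, in a triangle with base $|w|$ and height $|\psi|$. The same lemma shows that $\psi$ has the sign of $w$ and that $|\psi|\le2|w|$. Hence

$$
0\le2I\le\psi w,\qquad \psi^2\le2\psi w .
\tag{8}
$$

Since $r$ is $C^1$ and $\psi(x,r)=0$, Leibniz's rule shows that $I$ is $C^1$, with

$$
\partial_mI=\psi,\qquad \partial_xI=\lambda\int_r^m(|u|+e)\,du .
$$

The last integral has the sign of $w$, and $\dot x$ has the opposite sign. Together with $b\le4a$, this gives

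$$
\dot I\le\psi\dot m=a\psi\,(g-m),\qquad
-\dot D=\frac{b(v-g^2)}{2\sqrt v}\le2a\sqrt v .
$$

By (3) and (8), the contribution of this coordinate to $\dot V$ is therefore

$$
(g-r)\dot x+\frac{\dot I}{aD}-\frac{I\dot D}{aD^2}
\;\le\;-\frac{\psi w}{D}+\frac{2I\sqrt v}{D^2}
\;\le\;-\frac{e\,\psi w}{D^2}
\;\le\;-\frac e2\,\dot x^2 .
$$

Summing over the coordinates proves (7). ∎

### A.2 Convergence of AdamMe

*Proof of Theorem 4.5.* Write $g(t)=\nabla f(x(t))$. Solving the two moment equations gives

$$
\begin{aligned}
m(t)&=\exp(-at)\,m(0)+\int_0^ta\exp(-au)\,g(t-u)\,du,\\
v(t)&=\exp(-bt)\,v(0)+\int_0^tb\exp(-bu)\,g(t-u)^2\,du .
\end{aligned}
\tag{9}
$$

*Invariance and boundedness.* While the solution lies in $\Omega$, Lemma A.1 and $I\ge0$ give $F(x(t))\le V(z(0))$. Since $f$ is bounded on the closed cube, the barrier confines $x(t)$ to a compact subset of the open cube. Thus $g$ is bounded. By (9), $m$ and $v$ are bounded and $v(t)\ge\exp(-bt)v(0)$. On every bounded time interval, the solution therefore stays in a compact subset of $\Omega$. It follows that the solution exists in $\Omega$ for all time and is bounded.

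*Limit points are equilibria.* Since $V$ is bounded below, (7) gives $\int_0^\infty\|\dot x\|^2\,dt<\infty$. Suppose $z(t_k)\to z_*=(x_*,m_*,v_*)$ with $t_k\to\infty$. For every fixed $s\in\mathbb R$, the Cauchy–Schwarz inequality gives

$$
\|x(t_k+s)-x(t_k)\|^2\le|s|\int_{t_k-|s|}^\infty\|\dot x\|^2\,dt\longrightarrow0 .
$$

So $x(t_k+s)\to x_*$ for every $s$. Dominated convergence in (9) then shows that

$$
z(t_k+s)\longrightarrow\bigl(x_*,\nabla f(x_*),\nabla f(x_*)^2\bigr)\qquad\text{for every }s,
$$

and taking $s=0$ identifies this limit as $z_*$. The vector field $T$ of (6) is continuous on $\{v\ge0\}$ and bounded along the solution. Hence

$$
T(z_*)=\lim_{k\to\infty}\int_0^1T\bigl(z(t_k+s)\bigr)\,ds
=\lim_{k\to\infty}\bigl[z(t_k+1)-z(t_k)\bigr]=0 .
$$

The bounded solution approaches its set of limit points, which we have shown to consist of equilibria. This set is connected, so if its points are isolated, it is a single point. ∎
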